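# Zeroth-Order Optimization with Self-Exciting Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs in zeroth-order (ZO) optimization rely on queries that are placed in order to learn the derivative. The ZoRD algorithm of Shu et al. (2023) makes no such queries: it descends the posterior mean of a Gaussian process (GP) and evaluates only its own iterates. Its $\mathcal O(1/T)$ guarantee, however, assumes a contraction condition that fails at every positive noise level.

We prove that the rate holds nonetheless, up to a noise term, if the iterates are perturbed by a jitter $\gamma>0$. The jitter may be far too small to measure anything, since shrinking it costs only a power of $\ln(1/\gamma)$. After $T$ queries in dimension $d$ at noise level $\sigma$, the average squared gradient norm is $\widetilde{\mathcal O}(d^2/T+d^{5/2}\sigma)$ for small $\gamma$. The first term matches gradient descent with finite differences and is optimal for this criterion. The result covers the squared exponential kernel and all Matérn kernels with $\nu>2$. The proof shows that a trajectory which is failing to learn its derivative is exponentially unstable along the direction of greatest uncertainty.

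## 1 Introduction

A function value gives one linear measurement of the objective, whereas a derivative has $d$ coordinates. Provable ZO methods close this gap by exploring. They use finite differences (FD) along chosen directions (Nesterov and Spokoiny, 2017), repair the geometry of an interpolation set (Chaudhry and Scheinberg, 2025), or design experiments for the derivative (Müller et al., 2021; Wu et al., 2023).

Shu et al. (2023) proposed to do without exploration. Their algorithm, ZoRD, fits a GP to its past iterates, takes gradient descent (GD) steps on the posterior mean, and queries the resulting point. It performs well in their experiments. Their analysis assumes that every query shrinks the derivative uncertainty everywhere by a fixed factor $r<1$. As we note in Sec. 3.1, $r=1$ whenever there is noise, and their bound then does not tend to zero. The central question is therefore open: *Does a descent trajectory contain enough information to steer itself to a stationary point?*

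There are good reasons to expect a negative answer. Consecutive GD steps are nearly parallel, so they appear to measure the same directional derivative repeatedly. Greedy minimization of a surrogate can stop at a non-stationary point (Jones, 2001). Interpolation methods without geometry steps often work in practice (Fasano et al., 2009), but they also have counterexamples (Scheinberg and Toint, 2010).

We show that the answer is positive, because such failures are unstable. When the next function value is nearly predictable but some directional derivative is unknown, the posterior mean becomes extremely sensitive to the position of the next query. GD feeds this sensitivity back into the trajectory, which is pushed into the unknown direction. We call this *self-excitation* (Sec. 3.2).

We use it to bound the total derivative estimation error by the squared step lengths of the algorithm, with no assumption on the geometry of its queries (Sec. 4.1). This gives the rate $\widetilde{\mathcal O}(d^2/T)$ down to a level proportional to the noise (Sec. 4.2). To our knowledge, it is the first convergence rate for a model-based ZO method with no exploratory queries, no geometry control and no excitation assumption. Related work is discussed in Appx. A.

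## 2 Preliminaries

### 2.1 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from observations $y=f(x)+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. Following Shu et al. (2023), we take $f\sim\mathcal{GP}(0,k)$. Probabilities are over $f$, the noise and the algorithm. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $A^*$ for an adjoint, and $C$ for absolute constants.

**Assumption 1.** We have $k(x,x')=\langle\psi(x),\psi(x')\rangle$ for a $C^2$ map $\psi$ into a separable Hilbert space $\mathcal H$. There is $\alpha\in(0,1]$ such that, for all $x,x'$ and all unit vectors $u,w$,

$$\|\psi(x)\|,\ \|D\psi(x)u\|,\ \|D^2\psi(x)[u,w]\|\le1,\qquad \|(D^2\psi(x)-D^2\psi(x'))[u,w]\|\le\|x-x'\|^\alpha .$$

Kernel matrices on distinct points are nonsingular.

Under this assumption $f$ has $C^2$ sample paths (Adler and Taylor, 2007, Sec. 1.4).

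Consider a stationary kernel $k(x,x')=\mathbb E\cos\langle\Omega,x-x'\rangle$, where $\Omega$ has a density. We may take $\psi(x)=(\cos\langle\Omega,x\rangle,\sin\langle\Omega,x\rangle)$. By Hölder's inequality, Assumption 1 holds if $\mathbb E|\langle\Omega,u\rangle|^{4+2\alpha}\le1/4$ for all unit $u$. After a rescaling of the input that does not depend on $d$, this covers the squared exponential (SE) kernel and every Matérn kernel with $\nu>2$. The experiments of Shu et al. (2023) use $\nu=2.5$.

### 2.2 ZO Optimization with GP-Estimated Derivatives

Let $\mu_t(x)$ be the posterior mean of $f(x)$ after $t$ observations. Let $\partial\sigma_t^2(x)$ be the posterior covariance matrix of $\nabla f(x)$. The usual GP formulas remain valid for adaptively chosen queries. In particular, given the observations,

$$\nabla f(x)\sim\mathcal N\big(\nabla\mu_t(x),\,\partial\sigma_t^2(x)\big).\tag{1}$$

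ZoRD uses $\nabla\mu_t$ in place of $\nabla f$. Between two queries it may take several GD steps, called virtual updates. Thm. 3 of Shu et al. (2023) gives the rate $\mathcal O(1/T)$ provided that

$$r\triangleq\sup_{x,\,t\ge1}\sqrt{\|\partial\sigma_t^2(x)\|/\|\partial\sigma_{t-1}^2(x)\|}<1 .$$

## 3 ZO Optimization via Self-Exciting Trajectories

### 3.1 ZoRD with Negligible Jitter

> **Algorithm 1: ZoRD with jitter $\gamma$**
>
> **Input:** initial point $x_0$, horizon $T$, learning rate $\eta$, cap $V$, jitter $\gamma$.
>
> For $t=1,\dots,T$:
> 1. Choose $V_t\in\{1,\dots,V\}$ as any measurable function of the history, and set $x_{t,0}=x_{t-1}$.
> 2. For $\tau=1,\dots,V_t$, set $x_{t,\tau}=x_{t,\tau-1}-\eta\nabla\mu_{t-1}(x_{t,\tau-1})$.
> 3. Set $x_t=x_{t,V_t}+\gamma u_t$, with an independent $u_t\sim\mathcal N(0,I_d)$.
> 4. Query $x_t$, observe $y_t$, and update the posterior.

For $\gamma=0$ this is ZoRD on $\mathbb R^d$. Step 1 includes its dynamic rule for virtual updates, capped at $V$. Three elementary facts (proof in Appx. B.1) explain why a new argument is needed.

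**Proposition 1** (Obstacles).

*(a) If $\sigma>0$, then $\partial\sigma_t^2(x)\succeq\frac{\sigma^2}{\sigma^2+t}\,\partial\sigma_0^2(x)$ for any queries and any $x$. Hence $r=1$.*

*(b) If $k$ is stationary and $\gamma=0$, then $x_t=x_0$ for all $t$.*

*(c) If $\sigma>0$, then moving each of $T$ query points by at most $\bar\gamma$ changes $\partial\sigma_T^2(x)$ by at most $2\bar\gamma\sqrt T/\sigma$ in operator norm.*

By (b), something must break the symmetry. By (c), a jitter far below $\sigma/\sqrt{dT}$ reveals essentially nothing about the derivative by itself. Our theorems cover this regime, for example $\sigma=T^{-1}$ and $\gamma=T^{-100}$. There the informative displacements have to be produced by the GD steps.

From now on, fix $\delta\in(0,1/2]$, $\gamma>0$, $\eta>0$ and an integer $m$ such that

$$m\ge\max\Big\{100,\ V,\ C_\alpha\ln\frac{dT}{\gamma\delta}\Big\},\qquad \eta\le m^{-4}d^{-1/2},\qquad \varepsilon\triangleq\sigma+\gamma dm\le1 .\tag{2}$$

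Here $C_\alpha$ is a sufficiently large constant that depends only on $\alpha$. The notation $\widetilde{\mathcal O}$ hides only an absolute constant times a fixed power of $m$.

### 3.2 Self-Excitation

**Innovation Form of the Posterior.** Extend $\mathcal H$ by new orthonormal vectors $e_1,e_2,\dots$, and set $p_t=\psi(x_t)+\sigma e_t$. Let $P_t$ be the orthogonal projection onto the span of $p_1,\dots,p_t$. Define

$$\ell_t=\|(I-P_{t-1})p_t\|,\qquad q_t=\frac{(I-P_{t-1})p_t}{\ell_t},\qquad \xi_t=\frac{y_t-\mu_{t-1}(x_t)}{\ell_t}.$$

The number $\ell_t$ is the predictive standard deviation of $y_t$. It is almost surely positive, because the queries are almost surely distinct. Gaussian conditioning gives

$$\mu_t(x)=\sum_{i\le t}\xi_i\langle\psi(x),q_i\rangle,\qquad \partial\sigma_t^2(x)=D\psi(x)^*(I-P_t)D\psi(x).\tag{3}$$

Given the past and $u_t$, the innovation $\xi_t$ is standard normal. So $u_1,\xi_1,u_2,\xi_2,\dots$ are independent. By (3), the iterates and posteriors are deterministic functions of this sequence. Let $\mathcal F_t$ be generated by its first $t$ pairs. We write

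$$s_t=x_t-x_{t-1},\qquad g_t=\nabla\mu_t(x_t),\qquad \lambda_t=\|\partial\sigma_t^2(x_t)\|\le1,\qquad b_t=D\psi(x_t)^*q_t .$$

Query $t$ changes the derivative estimate at $x_t$ by $\xi_tb_t$ and reduces its covariance by $b_tb_t^\top$.

**The Instability.** The following calculation is only motivation. Suppose that the derivative along a direction $v$ has variance $\lambda$, and that the trajectory is not measuring it. Displacing query $t$ by $\Delta$ along $v$ changes $b_t$ by about $\lambda\Delta v/\ell_t$. The next iterate is then displaced by about $\eta|\xi_t|\lambda\Delta/\ell_t$. Uninformative queries have small $\ell_t$, so the displacement is amplified.

To state this precisely, put $L=\sqrt{dm}$ and $\theta=m^{-12}$. Let $\mathcal B$ be the closed ball of radius $2T$ around $x_0$. Let $E_t\in\mathcal F_t$ be the event that, for all $1\le i\le t$,

$$\sup_{\mathcal B}\max\{|\mu_i|,\|\nabla\mu_i\|,\|\nabla^2\mu_i\|\}\le L,\qquad\|u_i\|\le L,\qquad|\xi_i|\le\sqrt m .$$

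Lemma B.1 shows that $E_T$ has high probability. Call a time $t\in\{2,\dots,T-m\}$ **quiet** if

$$\max_{t\le i\le t+m}\Big(\|b_i\|^2+(d+1/\eta)\|s_i\|^2\Big)\le\theta^2\lambda_t\qquad\text{and}\qquad\varepsilon\le\theta\eta\lambda_t .\tag{4}$$

At a quiet time the uncertainty is above the noise level, yet for $m$ iterations the algorithm neither moves nor learns much.

**Lemma 1** (Self-Excitation). *Under Assumption 1 and (2), for $2\le t\le T-m$,*

$$\mathbb P\big(t\text{ is quiet and }E_{t+m}\text{ holds}\ \big|\ \mathcal F_t\big)\le1/2 .$$

The proof is in Appx. B.2. It uses no bound on the condition number of a kernel matrix, so it applies to arbitrarily degenerate trajectories and to $\sigma=0$.

## 4 Theoretical Analysis

### 4.1 Derivative Estimation Error

**Theorem 1** (Error along the Trajectory). *Under Assumption 1 and (2), with probability at least $1-\delta$, we have $\|\nabla f(x_t)-\nabla\mu_t(x_t)\|^2\le dm\,\lambda_t$ for all $0\le t\le T$, and*

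$$\sum_{t=0}^T\lambda_t\le Cm^{50}\Big(d+\big(d^2+1/\eta\big)\sum_{t=1}^T\|x_t-x_{t-1}\|^2+\frac{T\varepsilon}{\eta}\Big).\tag{5}$$

Thm. 1 (proof in Appx. B.3) takes the place of the assumption $r<1$. Its three terms account for the initial uncertainty, the uncertainty created by moving, and the noise. Apart from the noise term, the estimates can remain inaccurate only while the algorithm keeps taking long steps. Such steps decrease the objective, so their total is limited.

### 4.2 Convergence Analysis

**Theorem 2** (Convergence without Exploration). *Under Assumption 1 and (2), with probability at least $1-\delta$, Algo. 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le Cm^{54}\left(\frac{\sqrt d/\eta+d^{7/2}\eta}{T}+\Big(\frac d\eta+d^3\eta\Big)\varepsilon\right).$$

*In particular, for $\eta=m^{-4}d^{-3/2}$ and any $0<\gamma\le1/(md^{3/2}T)$ consistent with (2),*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2=\widetilde{\mathcal O}\Big(\frac{d^2}{T}+d^{5/2}\sigma\Big).\tag{6}$$

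The proof is in Appx. B.4. For bounded $V$ and $\gamma=T^{-100}$, the hidden factor is polylogarithmic. Even $\gamma=\exp(-T^c)$ with a small $c>0$ leaves a noiseless rate of $T^{-1+\mathcal O(c)}$.

**Algo. 1 vs. Methods that Explore.** With exact values, FD and the GIBO algorithm spend $d+1$ queries per GD step. Their guarantee after $T$ queries is $\mathcal O(dL_s\Delta_f/T)$, where $L_s$ is the smoothness constant and $\Delta_f$ is the available decrease (Wu et al., 2023). On $\mathcal B$ both quantities are $\widetilde{\mathcal O}(\sqrt d)$, so that guarantee is $\widetilde{\mathcal O}(d^2/T)$. By (6), removing every exploratory query costs only logarithmic factors.

No other placement of the queries improves the first term of (6) by more than such factors (proof in Appx. B.5).

**Proposition 2** (Lower Bound). *Suppose that $\partial\sigma_0^2(x)\succeq\kappa^2I$ for all $x$. Consider any algorithm that produces $x_t$ from at most $t$ queries, placed anywhere. For $T\ge d$, with probability at least $1-de^{-d/32}$,*

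$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\ge\frac{\kappa^2d^2}{8T}.$$

For SE and Matérn kernels, $\kappa$ does not depend on $d$. This lower bound concerns the average over the iterates and does not exclude a faster rate for the best iterate.

**Constant Noise.** The noise term can also be reduced without leaving the trajectory. At noise level $\sigma_0>0$, average $\lceil d\sigma_0^2T^2\rceil$ evaluations at each iterate. Then (6) applies with $\sigma\le1/(\sqrt d\,T)$. In terms of the total number $N$ of evaluations, the rate is $\widetilde{\mathcal O}\big(d^2/N+d^{7/3}(\sigma_0^2/N)^{1/3}\big)$.

## 5 Conclusion

Descent on a GP posterior mean generates the exploration that it needs, once a negligible perturbation has broken the symmetry. This establishes the $1/T$ rate sought by Shu et al. (2023), up to logarithmic factors and a noise term, with no assumption on how the uncertainty decreases.

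The result concerns an unconstrained domain, a correctly specified prior and exact posterior computations. The power of $m$ is large and has not been optimized. We have not shown that the noise term is tight. Whether a single random initial design can replace the jitter remains open.

## Appendix A  Related Work

The algorithm, its virtual updates and the pointwise error bound in Thm. 1 are due to Shu et al. (2023). The new part of Thm. 1 is (5). The closest guarantees for GP-based descent concern GIBO (Müller et al., 2021), which selects a batch of queries to minimize the derivative variance. Wu et al. (2023) analyze it for GP samples, and von Rohr et al. (2026) for fixed RKHS functions with noise. The latter point out that the ZoRD guarantee needs uniform contraction, and they prove a bound like Prop. 1(a) for the SE kernel. For that kernel, their designed batches attain $\widetilde{\mathcal O}(N^{-1/2})$ under constant noise, which is faster than our rate with repeated evaluations.

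In interpolation-based optimization, Fasano et al. (2009) observed that geometry steps can often be omitted. Scheinberg and Toint (2010) showed that omitting them entirely can cause failure, and obtained convergence through self-correcting replacement rules and a criticality step. Later guarantees use geometry corrections (Chaudhry and Scheinberg, 2025) or randomized sampling (Menickelly, 2023). Residual-feedback methods (Zhang et al., 2022; Ye and Chang, 2025) make one query per step. That query is a random probe, and it must be large enough for its effect on $f$ to be measured. Our jitter has no such requirement.

The failure of greedy learning under noise goes back to Lai and Robbins (1982). Kannan et al. (2018) show that perturbed contexts make a greedy bandit algorithm succeed. There the perturbation itself supplies the information, and the bounds are polynomial in its inverse size.

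Two earlier ideas inform our proof. In adaptive control, a lack of excitation is known to cause bursts of instability (Anderson, 1985). The device of comparing two runs to show that a trapping region is thin comes from the saddle-point analysis of Jin et al. (2017). Their expansion is driven by a negative Hessian eigenvalue. Ours is driven by the posterior covariance, and must be controlled through a posterior that depends on the entire perturbed history.

## Appendix B  Proofs

Assumption 1 implies that $\psi$ and $D\psi$ are 1-Lipschitz. Since $(I-P_t)p_i=0$, we also have

$$\|(I-P_t)\psi(x_i)\|\le\sigma\qquad(1\le i\le t).\tag{7}$$

### B.1 Proof of Proposition 1

For $c\in\mathbb R^t$, let $\Psi c=\sum_ic_i\psi(x_i)$ and $Mc=\sum_ic_ip_i$. Then $\|Mc\|^2=\|\Psi c\|^2+\sigma^2\|c\|^2$.

(a) Since $\|\Psi c\|^2\le t\|c\|^2$, we have $\|\Psi c\|^2\le\frac t{t+\sigma^2}\|Mc\|^2$. For $h\in\mathcal H$ we have $\langle h,Mc\rangle=\langle h,\Psi c\rangle$, so $\|P_th\|^2\le\frac t{t+\sigma^2}\|h\|^2$. Taking $h=D\psi(x)u$ in (3) gives the inequality. It rules out geometric decay, so $r=1$.

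(b) We have $\mu_0=0$. If all queries so far are at $x_0$, then $\mu_t$ is a multiple of $k(\cdot,x_0)$. That function is maximized at $x_0$, so $\nabla\mu_t(x_0)=0$. The claim follows by induction.

(c) Let $M',P'$ correspond to the moved points, and write $P=P_T$. Then $\|M-M'\|\le\bar\gamma\sqrt T$, and

$$\|(I-P')Mc\|\le\|(M-M')c\|\le(\bar\gamma\sqrt T/\sigma)\|Mc\| .$$

Thus $\|(I-P')P\|\le\bar\gamma\sqrt T/\sigma$, and the same holds with $P$ and $P'$ exchanged. Now use $P-P'=(I-P')P-P'(I-P)$ and (3). ∎

### B.2 Proof of Lemma 1

**Preparation.** We first show that $E_T$ is likely, and then describe a single iteration.

**Lemma B.1.** *We have $\mathbb P(E_T)\ge1-\delta/4$.*

*Proof.* We use two standard facts about the supremum $Z$ of a centered Gaussian process with variances at most 1 (Boucheron et al., 2013, Chs. 5 and 13). Dudley's bound states that $\mathbb EZ\le C\int_0^2\sqrt{\ln N(a)}\,da$, where $N(a)$ is the covering number in the canonical metric. Gaussian concentration states that $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2/2}$.

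Take $Z=\sup_{\mathcal B}\max\{|f|,\|\nabla f\|,\|\nabla^2f\|\}$. It is the supremum of $\pm f(x)$, $\langle u,\nabla f(x)\rangle$ and $\langle u,\nabla^2f(x)w\rangle$ over $x\in\mathcal B$ and unit vectors $u,w$. Assumption 1 gives $\ln N(a)\le(Cd/\alpha)\ln(CT/a)$. Hence $\mathbb EZ\le L/2$ by (2).

The function $\mu_i$ and its derivatives are conditional expectations of $f$ and its derivatives. So the supremum in the definition of $E_T$ is at most $\mathbb E[Z\mid\mathcal F_i]$. Doob's maximal inequality, applied to $\exp(\frac L2\mathbb E[Z\mid\mathcal F_i])$, gives

$$\mathbb P\big(\max_i\mathbb E[Z\mid\mathcal F_i]>L\big)\le e^{-L^2/8}\le e^{-m/8}.$$

Since $L\ge\sqrt d+\sqrt m/2$, we have $\mathbb P(\|u_i\|>L)\le e^{-m/8}$. Also $\mathbb P(|\xi_i|>\sqrt m)\le2e^{-m/2}$. The total failure probability is at most $(1+3T)e^{-m/8}\le\delta/4$. ∎

Put $\rho=m^{-2}$ and $h_i=V_i\eta$. By (2), $\eta\le h_i\le m\eta$ and $h_iL\le\rho$.

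**Lemma B.2.** *On $E_i$, all real and virtual iterates up to iteration $i$ lie in $\mathcal B$. Moreover, for $\tau\le V_i$,*

$$\|x_{i,\tau}-x_{i-1}\|\le2h_i\|g_{i-1}\|\le4(\|s_i\|+\gamma L),\tag{8}$$

$$\|s_i+h_ig_{i-1}\|\le4h_iL(\|s_i\|+\gamma L)+\gamma L .\tag{9}$$

*Proof.* By induction, each iteration moves by at most $V\eta L+\gamma L\le2$. This gives the first claim.

Each virtual step multiplies $\|\nabla\mu_{i-1}\|$ by at most $1+\eta L$, and $(1+\eta L)^{V_i}\le2$. This gives the first inequality in (8). Since $\nabla\mu_{i-1}$ is $L$-Lipschitz on $\mathcal B$, it follows that

$$\|s_i+h_ig_{i-1}\|\le2h_i^2L\|g_{i-1}\|+\gamma L .$$

As $2h_iL\le1/2$, we get $h_i\|g_{i-1}\|\le2(\|s_i\|+\gamma L)$. The remaining claims follow. ∎

Now fix $t$ and condition on $\mathcal F_t$. Write

$$\lambda=\lambda_t,\qquad\phi=(I-P_t)\psi,\qquad A=D\phi(x_t),\qquad\Sigma=A^*A=\partial\sigma_t^2(x_t).$$

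Thus $\|A\|=\sqrt\lambda$. We may assume $\lambda>0$, since otherwise (4) fails. For $1\le j\le m$, define

$$a_j=\phi(x_{t+j})+\sigma e_{t+j},\qquad R_j=P_{t+j}-P_t=\sum_{i\le j}q_{t+i}q_{t+i}^*,\qquad R_0=0 .$$

Then $\ell_{t+j}q_{t+j}=(I-R_{j-1})a_j$.

**First Part.** We show that the observations following a quiet time are highly predictable.

**Lemma B.3.** *If $t$ is quiet and $E_{t+m}$ holds, then:*

*(i) all real and virtual iterates of iterations $t+1,\dots,t+m$ are within $\rho\sqrt\lambda$ of $x_t$;*

*(ii) $\|R_mA\|\le\rho\sqrt\lambda$;*

*(iii) $\ell_{t+j}\le\|a_j\|\le m^{-6}\eta\lambda$ for $1\le j\le m$.*

*Proof.* Let $t\le i\le t+m$. From (4), $\lambda\le1$ and $\eta\le d^{-1/2}$, we have

$$\|b_i\|\le\theta\sqrt\lambda,\qquad\|s_i\|\le\theta\sqrt{\lambda/d},\qquad\|s_i\|^2\le\theta^2\eta\lambda,\qquad\max\{\sigma,\gamma L\}\le\theta\eta\lambda\le\theta\sqrt{\lambda/d}.$$

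By (8), the distances in (i) are at most $(m+8)\theta\sqrt\lambda$. This proves (i).

For (ii), note that

$$\|A^*q_{t+j}\|=\|D\psi(x_t)^*q_{t+j}\|\le\|b_{t+j}\|+\|x_{t+j}-x_t\|\le(m+1)\theta\sqrt\lambda .$$

So $\|R_mA\|\le\sqrt m\,(m+1)\theta\sqrt\lambda\le\rho\sqrt\lambda$.

For (iii), we first show that the steps are nearly parallel. We have

$$\|g_i-g_{i-1}\|\le L\|s_i\|+|\xi_i|\|b_i\|\le2\theta\sqrt{m\lambda}.$$

Hence $\|g_{i-1}-g_{t-1}\|\le2m\theta\sqrt{m\lambda}$. Together with (9), this gives

$$\|s_i+h_ig_{t-1}\|\le m\eta(8+2m)\theta\sqrt{m\lambda}+\theta\eta\lambda\le3m^{5/2}\theta\eta\sqrt\lambda .$$

Apply this to both $i$ and $t$. Since $h_i/h_t\le m$, we obtain

$$\|s_i-(h_i/h_t)s_t\|\le m^4\theta\eta\sqrt\lambda .\tag{10}$$

Both ends of the step $s_t$ have been queried, because $t\ge2$. So (7) and Taylor's theorem give $\|As_t\|\le2\sigma+\|s_t\|^2/2\le3\theta\eta\lambda$. By (10), $\|As_i\|\le2m^4\theta\eta\lambda$. A second use of (7) and Taylor's theorem gives

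$$\|a_j\|\le2\sigma+\sum_{i=t+1}^{t+j}\|As_i\|+\tfrac12\|x_{t+j}-x_t\|^2\le3m^5\theta\eta\lambda\le m^{-6}\eta\lambda .\qquad∎$$

**Second Part.** Let $v$ be an $\mathcal F_t$-measurable unit vector with $\Sigma v=\lambda v$, and put $\omega=\langle u_{t+1},v\rangle$. The next $m$ iterations are a deterministic function of $(u_{t+j},\xi_{t+j})_{j\le m}$. We compare two continuations in which these variables agree except for $\omega$. Primes denote the second continuation. We discard the null set on which some $\ell_{t+j}$ vanishes.

**Lemma B.4** (Quiet Continuations Are Close). *Suppose that $|\xi_{t+j}|\ge1/(4m)$ for all $1\le j\le m$. Suppose that $t$ is quiet and $E_{t+m}$ holds in both continuations, and that both use the same $V_{t+2},\dots,V_{t+m}$. Then*

$$\gamma|\omega'-\omega|\le m^{-4(m-1)}.$$

*Proof.* Assume $\omega'\ne\omega$. Define

$$\Delta_j=x'_{t+j}-x_{t+j},\qquad D_j=\sum_{i\le j}\|q'_{t+i}-q_{t+i}\|,\qquad D_0=0 .$$

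Then $\Delta_1=\gamma(\omega'-\omega)v$. We prove by induction on $j\le m$ that there are a scalar $c_j\neq0$ and a vector $w_j$ with

$$\Delta_j=c_jw_j,\qquad\|w_j-v\|\le\frac{j-1}{4m},\qquad\eta\sqrt\lambda\,D_{j-1}\le20m\|\Delta_j\| .\tag{11}$$

We also show that $\|\Delta_{j+1}\|\ge m^4\|\Delta_j\|$ for $j<m$. The last inequality in (11) says that the newest displacement dominates all earlier changes to the posterior.

The case $j=1$ is clear. Assume (11) for some $j<m$. Abbreviate $\Delta=\Delta_j$, and drop the index $t+j$ from $q,q',\ell,\ell',\xi$. Lemma B.3 applies to both continuations. On the ball of radius $\rho\sqrt\lambda$ around $x_t$, we have $\|D\phi-A\|\le\rho\sqrt\lambda$.

*Step 1: the new basis vector.* Let

$$n=\ell'q'-\ell q=(I-R_{j-1})(a'_j-a_j)-(R'_{j-1}-R_{j-1})a'_j .$$

By Lemma B.3(i), $\|a'_j-a_j-A\Delta\|\le\rho\sqrt\lambda\|\Delta\|$. By Lemma B.3(ii), $\|R_{j-1}A\Delta\|\le\rho\sqrt\lambda\|\Delta\|$. By Lemma B.3(iii) and (11),

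$$\|(R'_{j-1}-R_{j-1})a'_j\|\le2D_{j-1}m^{-6}\eta\lambda\le40m^{-5}\sqrt\lambda\|\Delta\|\le\rho\sqrt\lambda\|\Delta\| .$$

Therefore $\|n-A\Delta\|\le3\rho\sqrt\lambda\|\Delta\|$.

Using Lemma B.3(ii) in each continuation, both $|\langle n,q\rangle|$ and $|\langle n,q'\rangle|$ are at most $4\rho\sqrt\lambda\|\Delta\|$. Since $\langle q,q'\rangle\le1$,

$$\langle n,q\rangle\le\ell'-\ell\le\langle n,q'\rangle .$$

So $|\ell'-\ell|\le4\rho\sqrt\lambda\|\Delta\|$. The identity $\ell(q'-q)=n-(\ell'-\ell)q'$ now gives

$$\|\ell(q'-q)-A\Delta\|\le7\rho\sqrt\lambda\|\Delta\| .\tag{12}$$

*Step 2: the posterior mean.* By (3),

$$\mu'_{t+j}-\mu_{t+j}=\langle\phi(\cdot),\chi\rangle,\qquad\text{where }\ \chi=\sum_{i\le j}\xi_{t+i}(q'_{t+i}-q_{t+i}).$$

The terms with $i<j$ have total norm at most $\sqrt m\,D_{j-1}$. By Lemma B.3(iii) and (11),

$$\frac\ell{|\xi|}\sqrt m\,D_{j-1}\le80m^{-7/2}\sqrt\lambda\|\Delta\|\le\rho\sqrt\lambda\|\Delta\| .$$

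Combining this with (12),

$$\Big\|\frac\ell\xi\chi-A\Delta\Big\|\le8\rho\sqrt\lambda\|\Delta\|,\qquad\|\chi\|\le\frac{2|\xi|\sqrt\lambda}{\ell}\|\Delta\| .\tag{13}$$

*Step 3: the next iterate.* Let $h=h_{t+j+1}$, which is the same in both continuations. Let $o_\tau$ be the difference of their $\tau$-th virtual iterates in iteration $t+j+1$. Then $o_0=\Delta$. The last difference equals $\Delta_{j+1}$, because the jitter in this iteration is shared.

For corresponding virtual iterates $z$ and $z'$,

$$\nabla\mu'_{t+j}(z')-\nabla\mu_{t+j}(z)=\big[\nabla\mu'_{t+j}(z')-\nabla\mu'_{t+j}(z)\big]+D\phi(z)^*\chi .$$

Hence

$$\|o_\tau-o_{\tau-1}+\eta A^*\chi\|\le\eta L\|o_{\tau-1}\|+\eta\rho\sqrt\lambda\|\chi\| .$$

Let $\bar o=\max_\tau\|o_\tau\|$. Summing over $\tau$ and using $hL\le\rho$ gives $\bar o\le\|\Delta\|+\rho\bar o+2h\sqrt\lambda\|\chi\|$. Thus $\bar o\le2\|\Delta\|+4h\sqrt\lambda\|\chi\|$. Summing once more,

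$$\|\Delta_{j+1}+hA^*\chi\|\le2\|\Delta\|+5\rho h\sqrt\lambda\|\chi\| .\tag{14}$$

Define the gain $\Gamma=-h\lambda\xi/\ell$. By Lemma B.3(iii), $|\Gamma|\ge m^5/4$. Dividing (14) by $|\Gamma|$ and using (13), we obtain

$$\Big\|\frac{\Delta_{j+1}}{\Gamma}-\frac{\Sigma}{\lambda}\Delta\Big\|\le\big(8m^{-5}+10\rho+8\rho\big)\|\Delta\|\le19\rho\|\Delta\| .\tag{15}$$

So the displacement follows a perturbed power iteration for $\Sigma$.

*Step 4: closing the induction.* Set $c_{j+1}=\Gamma c_j$ and $w_{j+1}=\Delta_{j+1}/c_{j+1}$. The matrix $\Sigma/\lambda$ has norm 1 and fixes $v$, and $\|w_j\|\le5/4$. By (15) and $m\ge100$,

$$\|w_{j+1}-v\|\le\|w_j-v\|+\frac{95}{4m^2}\le\frac j{4m}.$$

In particular $\|w_{j+1}\|\ge3/4$. Hence $\|\Delta_{j+1}\|\ge|\Gamma|\|\Delta\|/2\ge m^4\|\Delta\|$.

Next, (12), $\eta\le h$ and $|\xi|\ge1/(4m)$ give

$$\eta\sqrt\lambda\|q'-q\|\le\frac{2\eta\lambda}\ell\|\Delta\|\le8m|\Gamma|\|\Delta\|\le16m\|\Delta_{j+1}\| .$$

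Adding the last inequality of (11) gives $\eta\sqrt\lambda\,D_j\le20m\|\Delta_{j+1}\|$. This completes the induction.

Finally, Lemma B.3(i) gives $m^{4(m-1)}\|\Delta_1\|\le\|\Delta_m\|\le2\rho\sqrt\lambda\le1$. ∎

**Proof of Lemma 1.** The probability that $|\xi_{t+j}|<1/(4m)$ for some $1\le j\le m$ is at most $1/(2\sqrt{2\pi})<1/5$.

Outside this event, fix all the variables of the continuation except $\omega$. Consider the values of $\omega$ for which $t$ is quiet and $E_{t+m}$ holds. Partition them by the resulting tuple $(V_{t+2},\dots,V_{t+m})$. There are at most $m^{m-1}$ classes. By Lemma B.4, each has diameter at most $m^{-4(m-1)}/\gamma$.

The variable $\omega$ is standard normal and independent of the fixed variables. So these values have probability at most $m^{-3(m-1)}/\gamma$, which is at most $e^{-m}$ by (2). The total probability is at most $1/5+e^{-m}<1/2$. ∎

### B.3 Proof of Theorem 1

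Write

$$\Lambda=\sum_{t=0}^T\lambda_t,\qquad Q=\sum_{t=1}^T\|s_t\|^2,\qquad J=\sum_{t=1}^T\|b_t\|^2 .$$

**Lemma B.5** (Variance Budget). *On every run, $J\le d+2d\sqrt{\Lambda Q}+dQ$.*

*Proof.* Let $S_t=\operatorname{tr}\partial\sigma_t^2(x_t)\le d\lambda_t$. Using the Hilbert–Schmidt norm and the fact that $D\psi$ is 1-Lipschitz,

$$S_t+\|b_t\|^2=\|(I-P_{t-1})D\psi(x_t)\|_{\mathrm{HS}}^2\le\big(\sqrt{S_{t-1}}+\sqrt d\,\|s_t\|\big)^2\le S_{t-1}+2d\sqrt{\lambda_{t-1}}\|s_t\|+d\|s_t\|^2 .$$

Sum over $t$, and use $S_0\le d$ and the Cauchy–Schwarz inequality. ∎

For $2\le t\le T-m$, let $N_t\in\mathcal F_{t+m}$ be the complement of the event in Lemma 1. Since $\lambda_t\in[0,1]$ is $\mathcal F_t$-measurable,

$$\mathbb E\big[e^{-\lambda_t\mathbf 1_{N_t}}\mid\mathcal F_t\big]\le1-\tfrac12(1-e^{-\lambda_t})\le e^{-\lambda_t/4}.$$

Restrict $t$ to one residue class modulo $m$. By successive conditioning, $\exp\sum_t\lambda_t(1/4-\mathbf 1_{N_t})$ has expectation at most 1. By Markov's inequality, its exponent exceeds $m$ with probability at most $e^{-m}$.

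Add up the $m$ classes, and bound the at most $m+2$ remaining terms of $\Lambda$ by 1. With probability at least $1-me^{-m}\ge1-\delta/4$,

$$\Lambda\le5m^2+4\sum_{t=2}^{T-m}\lambda_t\mathbf 1_{N_t}.$$

On $E_T$, the event $N_t$ means that $t$ is not quiet. By (4), we then have

$$\lambda_t\le m^{24}\sum_{i=t}^{t+m}\Big(\|b_i\|^2+(d+1/\eta)\|s_i\|^2\Big)+m^{12}\varepsilon/\eta .$$

Each index $i$ appears for at most $m+1$ values of $t$. Therefore

$$\Lambda\le5m^2+8m^{25}\big(J+(d+1/\eta)Q\big)+4m^{12}T\varepsilon/\eta .$$

Insert Lemma B.5 and use $16m^{25}d\sqrt{\Lambda Q}\le\Lambda/2+128m^{50}d^2Q$. This proves (5).

By (1), given $\mathcal F_t$, the vector $\nabla f(x_t)-g_t$ is a centered Gaussian whose covariance has norm $\lambda_t$. Its norm exceeds $L\sqrt{\lambda_t}$ with probability at most $e^{-m/8}$. A union bound over $t$ costs at most $\delta/4$.

Together with Lemma B.1, both claims of Thm. 1 and the event $E_T$ hold with probability at least $1-3\delta/4$. ∎

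### B.4 Proof of Theorem 2

Let $G=\sum_{t=0}^{T-1}\|g_t\|^2$. On $E_T$ we have $\eta L\le1$, so no virtual step increases $\mu_{t-1}$. The first step decreases it by at least $\eta\|g_{t-1}\|^2/2$, and the jitter increases it by at most $\gamma L^2$. With $\beta_t=\langle\psi(x_t),q_t\rangle$, (3) gives

$$\mu_t(x_t)\le\mu_{t-1}(x_{t-1})-\frac\eta2\|g_{t-1}\|^2+\gamma L^2+\xi_t\beta_t .\tag{16}$$

We have $|\beta_1|\le1$. For $t\ge2$, (7) gives $|\beta_t|\le\|(I-P_{t-1})\psi(x_t)\|\le\sigma+\|s_t\|$.

Each $\beta_t$ is determined before $\xi_t$ is drawn, so $\exp\sum_t(\xi_t\beta_t-\beta_t^2/2)$ has expectation 1. Hence, with probability at least $1-\delta/4$,

$$\sum_t\xi_t\beta_t\le\frac12\sum_t\beta_t^2+\ln\frac4\delta\le T\sigma^2+Q+m .$$

We work on the intersection of this event with the event of Appx. B.3. It has probability at least $1-\delta$. Sum (16), using $\mu_0=0$ and $\mu_T(x_T)\ge-L$, to get

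$$\frac\eta2G\le L+m+T\varepsilon+Q .$$

By (8), $\|s_t\|\le2m\eta\|g_{t-1}\|+\gamma L$. Also $\gamma^2L^2\le\varepsilon/d$. Therefore $Q\le8m^2\eta^2G+2T\varepsilon/d$. Since $8m^2\eta\le1/4$, the term in $G$ can be absorbed on the left, and

$$G\le\frac{8m\sqrt d+12T\varepsilon}{\eta},\qquad Q\le Cm^3\eta\big(\sqrt d+T\varepsilon\big)+\frac{2T\varepsilon}d .\tag{17}$$

Substitute (17) into (5), and use $2d\le d^2\eta+1/\eta$. This gives

$$\Lambda\le Cm^{53}\Big(d+d^{5/2}\eta+T\varepsilon\big(d^2\eta+1/\eta\big)\Big).$$

By the first claim of Thm. 1,

$$\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le2G+2dm\Lambda\le Cm^{54}\Big(\frac{\sqrt d}\eta+d^2+d^{7/2}\eta+T\varepsilon\Big(d^3\eta+\frac d\eta\Big)\Big).$$

Since $2d^2\le\sqrt d/\eta+d^{7/2}\eta$, the first bound of Thm. 2 follows. For $\eta=m^{-4}d^{-3/2}$, that bound is at most $Cm^{58}(d^2/T+d^{5/2}\varepsilon)$. The condition on $\gamma$ gives $\varepsilon\le\sigma+1/(\sqrt d\,T)$, which proves (6). ∎

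### B.5 Proof of Proposition 2

Fix $t\le d/2$. Condition on the observations used to produce $x_t$ and on the algorithm's randomness. The posterior covariance of $\nabla f(x_t)$ differs from the prior covariance by a matrix of rank at most $t$. So there is a subspace of dimension $n=d-t\ge d/2$ on which its quadratic form is at least $\kappa^2I$.

The projection of $\nabla f(x_t)$ onto this subspace is Gaussian. In an eigenbasis of its covariance, the coordinates are independent and have variances at least $\kappa^2$. Whatever their means, each squared coordinate stochastically dominates $\kappa^2\chi_1^2$. So $\|\nabla f(x_t)\|^2$ stochastically dominates $\kappa^2\chi_n^2$.

The standard bound $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$ gives $\|\nabla f(x_t)\|^2\ge\kappa^2d/4$, except with probability $e^{-d/32}$. There are between $d/2$ and $d$ indices $0\le t\le d/2$, and all of them are below $T$. A union bound and summation complete the proof. ∎
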